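# Inverse Random Source Problem for the Planar Helmholtz Equation at Finitely Many Wavenumbers: The Role of the Measurement Curve

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies the recovery of the variance of a white-noise source in the two-dimensional Helmholtz equation from one-point statistics of the field. The data are taken at finitely many wavenumbers, on a compact set outside a disc containing the source. First, we show that uniqueness fails on every algebraic curve. Next, for variances bounded in $H^s$ and data error $\epsilon$, we prove that the best possible stability rate is $|\log\epsilon|^{-s}$, and that it holds if and only if the measurement set is not pluripolar in $\mathbb C^2$. Finally, we prove that the best rate on closed curves of Gevrey class $\gamma\geq1$ is $|\log\epsilon|^{-s\min\{\gamma,2\}/2}$, up to a power of $\log|\log\epsilon|$ when $\gamma\le2$. It is attained on strictly convex curves arbitrarily close to a circle. All upper bounds use only the variance of the field at one wavenumber, which for a centered source is the mean intensity.

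**keywords**: Stochastic Helmholtz equation; Inverse random source problem; Phaseless data; Optimal stability; Pluripolar sets

## 1 Introduction

Random sources model radiation produced by uncontrolled mechanisms, for example in aeroacoustics and seismology. The inverse problem asks for the statistics of the source, given those of the field [5]. Correlations between *pairs* of receivers determine the variance of an uncorrelated source at one frequency [8]. For such data in three dimensions, Li and Liang [13] proved logarithmic stability, and Mickan and Hohage [17] obtained the rate $|\log\epsilon|^{-s}$ under an $H^s$ bound.

Less is known when each receiver records only its own statistics. The uniqueness theorems in [11, 12] use an open set of receivers and arbitrarily high frequencies. Bao, Chen and Li [1] reconstruct the source numerically from multi-frequency means and variances on a boundary. Chen, Liu, Sun, Wang and Zheng [2] use the reference point sources of [20] to retrieve these statistics stably from phaseless data on a circle. Their estimates for the source, however, need data in the whole plane. In [2, Remark 3.2] they leave open whether data on a curve can control the source. We study this question for finitely many wavenumbers, the setting of the problem posed in the introduction of [2].

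Let $\Omega_0$ be a nonempty open set whose closure lies in the disc $B_{R_0}=\{|x|<R_0\}$. Consider the outgoing solution of
$$\Delta u+k^2u=g+\sigma\dot W_x\quad\text{in }\mathbb R^2 .$$
Here $\dot W_x$ is white noise, and $g\in L^2$ and $0\le\sigma\in L^4$ are real and supported in $\Omega_0$. By [1],
$$u(x,k)=\int_{\Omega_0}G_k(x-y)g(y)\,dy+\int_{\Omega_0}G_k(x-y)\sigma(y)\,dW_y,\qquad G_k(x)=-\frac{\mathrm i}4H_0^{(1)}(k|x|).$$

Fix a finite set $\mathbb K\subset(0,\infty)$, and put $\mu=\sigma^2$ and $\mathbf G=(\operatorname{Re}G_k,\operatorname{Im}G_k)_{k\in\mathbb K}$. The vector $\mathbf U(x)=(\operatorname{Re}u(x,k),\operatorname{Im}u(x,k))_{k\in\mathbb K}$ is Gaussian. Its mean depends only on $g$, and its covariance matrix is
$$\mathcal C\mu(x)=\int_{\Omega_0}\mathbf G(x-y)\mathbf G(x-y)^{\top}\mu(y)\,dy. \tag{1.1}$$
Thus every one-point statistic at $x$, with or without phase or reference sources, depends on $\mu$ only through $\mathcal C\mu(x)$. For one fixed $k\in\mathbb K$ we also consider the scalar
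$$\mathcal V\mu(x)=\mathbf{Var}(u(x,k))=\frac1{16}\int_{\Omega_0}|H_0^{(1)}(k|x-y|)|^2\mu(y)\,dy. \tag{1.2}$$
If $g=0$, this is the mean intensity $\mathbf E|u(x,k)|^2$. If $g$ is unknown, it is supplied by the phase retrieval formulas in [2, Section 2.2], wherever their determinant is nonzero.

The mean $g$ cannot be recovered, because adding $\prod_{k\in\mathbb K}(\Delta+k^2)\chi$ to it, with $\chi\in C_c^\infty(\Omega_0)$, does not change the exterior fields. The problem is therefore the following.

**(IRSP)** Given a nonempty compact set $\Gamma\subset\{|x|>R_0\}$, determine $\mu$ from $\mathcal C\mu|_\Gamma$, or from $\mathcal V\mu|_\Gamma$ alone.

Fix $s,M>0$. Let $\mathcal S$ be the set of $\mu\ge0$ supported in $\Omega_0$ with $\|\mu\|_{H^s(\mathbb R^2)}\le M$. For $\mathcal T\in\{\mathcal C,\mathcal V\}$, define
$$\omega_{\mathcal T}(\epsilon)=\sup\Big\{\|\mu_1-\mu_2\|_{L^2}:\ \mu_1,\mu_2\in\mathcal S,\ \sup_\Gamma|\mathcal T\mu_1-\mathcal T\mu_2|\le\epsilon\Big\},\qquad L=\log\frac1\epsilon .$$
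The norm of a matrix is the sum of the moduli of its entries, so $\omega_{\mathcal C}\le\omega_{\mathcal V}$. We prove lower bounds for $\omega_{\mathcal C}$ and upper bounds for $\omega_{\mathcal V}$, always for sufficiently small $\epsilon$. Constants $c,C>0$ may depend on all fixed objects, but not on $\epsilon$ or the sources. The Gevrey class $\mathcal G^\gamma$ consists of the $2\pi$-periodic functions $\psi$ with $|\psi^{(j)}|\le C^{j+1}j!^\gamma$ for some $C$ and all $j$. The case $\gamma=1$ is real analyticity.

The main results are these.

- If $\Gamma$ lies in an algebraic curve, then $\mathcal C\mu|_\Gamma$ does not determine $\mu$, for any finite $\mathbb K$ (Theorem 2.1). This covers circles, ellipses, polygons and their finite unions.
- If $\Gamma$ is not pluripolar in $\mathbb C^2$, both moduli have exact order $L^{-s}$. If $\Gamma$ is pluripolar, then $L^s\omega_{\mathcal C}(\epsilon)\to\infty$ (Theorems 3.2 and 4.2).
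- Every closed $\mathcal G^\gamma$ curve has $\omega_{\mathcal C}(\epsilon)\ge cL^{-s\min\{\gamma,2\}/2}$. Suitable arbitrarily small $\mathcal G^\gamma$ perturbations of a circle attain this rate from $\mathcal V\mu$ alone, up to a factor $(\log L)^{9s}$ if $\gamma\le2$ (Theorems 4.2 and 5.3).

Section 2 treats algebraic curves, and Section 3 treats non-pluripolar sets. The lower bounds are proved in Section 4, and the curves that attain them are constructed in Section 5. Section 6 concludes, and the Appendix supplies the Gevrey functions that we need.

## 2 Non-uniqueness on algebraic curves

In this section we find one differential operator in $y$ that annihilates the kernel of (1.1) for all $x\in\Gamma$. The dimension count is the one used for holonomic functions by Lipshitz [14] and Zeilberger [19].

**Theorem 2.1.** *Suppose that a nonzero real polynomial $Q$ vanishes on $\Gamma$. Then every open disc $D\subset\Omega_0$ supports a real function $0\ne\nu\in C_c^\infty(D)$ with $\mathcal C\nu=0$ on $\Gamma$.*

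*In particular, suppose that $\mu$ has a positive lower bound on $D$. Then for any fixed $g$ and all small real $\lambda$, the variances $\mu$ and $\mu+\lambda\nu$ give the same law of $\mathbf U(x)$ at every $x\in\Gamma$.*

*Proof.* The functions $J_0(k\sqrt\tau)$ and $Y_0(k\sqrt\tau)$ solve $\tau Z''+Z'+k^2Z/4=0$. Let the vector $\mathbf Z(\tau)\in\mathbb R^r$ list all products $Z^{(i)}\widetilde Z^{(j)}$, where $i,j\in\{0,1\}$ and $Z,\widetilde Z$ range over these $2|\mathbb K|$ functions. Then $\tau\mathbf Z'=\mathbf A(\tau)\mathbf Z$, where the entries of $\mathbf A$ are real polynomials of degree at most one.

Put $\tau=|x-y|^2$. Each entry of the kernel in (1.1) is a constant multiple of an entry of $\mathbf Z$. By induction, $\partial_y^\alpha\mathbf Z=\tau^{-|\alpha|}\mathbf A_\alpha\mathbf Z$, where $\mathbf A_0=I$ and
$$\mathbf A_{\alpha+e_i}=\tau\,\partial_{y_i}\mathbf A_\alpha+(\partial_{y_i}\tau)\,\mathbf A_\alpha(\mathbf A-|\alpha|I).$$
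The entries of $\mathbf A_\alpha$ are polynomials in $x-y$ of degree at most $3|\alpha|$. For $P=\sum_{|\alpha|\le N}c_\alpha(y)\partial_y^\alpha$ we get
$$\tau^NP\mathbf Z=\Big(\sum_{|\alpha|\le N}c_\alpha(y)\,\tau^{N-|\alpha|}\mathbf A_\alpha\Big)\mathbf Z. \tag{2.1}$$

The matrix in parentheses has degree at most $3N$ in $x$. Let $d=\deg Q$. Modulo multiples of $Q$, the polynomials in $x$ of degree at most $3N$ form a space of dimension at most $d(3N+1)$. Hence divisibility of this matrix by $Q(x)$ amounts to at most $r^2d(3N+1)$ homogeneous linear equations for the $c_\alpha$, with coefficients in $\mathbb R[y]$.

There are $(N+1)(N+2)/2$ unknowns. For large $N$ there is therefore a nonzero solution over the field $\mathbb R(y)$, and after clearing denominators the $c_\alpha$ are polynomials. By (2.1), $P\mathbf Z=0$ for $x\in\Gamma$ and $y\in\Omega_0$.

Let $P^t$ be the formal transpose of $P$. Integration by parts gives $\mathcal C(P^t\chi)=0$ on $\Gamma$ for all real $\chi\in C_c^\infty(D)$. If every $P^t\chi$ were zero, $P$ would annihilate all smooth functions on $D$, and its polynomial coefficients would vanish. So some $\nu=P^t\chi$ is nonzero. The last assertion holds because a Gaussian law is determined by its mean and covariance. ∎

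*Remark 2.1.* The whole-plane Lipschitz estimate in [2, Theorem 3.3] does not extend to differences of variances. The Fourier transform of $J_0^2(k|\cdot|)$ is a multiple of $|\xi|^{-1}(4k^2-|\xi|^2)^{-1/2}\mathbf 1_{|\xi|<2k}$. Take $\nu_\lambda=\Delta(\Delta+4k^2)(\chi\cos\lambda y_1)$ with $0\neq\chi\in C_c^\infty(\Omega_0)$. As $\lambda\to\infty$, we have $\|J_0^2(k|\cdot|)*\nu_\lambda\|_{L^2(\mathbb R^2)}\to0$, whereas $\|\nu_\lambda\|_{L^2}\to\infty$.

## 3 Stability on non-pluripolar sets

In this section we recover $\mu$ from the holomorphic continuation of $\mathcal V\mu$.

We regard $\mathbb R^2$ as the real subspace of $\mathbb C^2$. A set is *pluripolar* if some plurisubharmonic function $U\not\equiv-\infty$ on $\mathbb C^2$ equals $-\infty$ on it. This property is local, and it is preserved by countable unions and local biholomorphisms. A subset of $\mathbb R^2$ with interior points is not pluripolar. These facts and the next two can be found in [9, Chapters 4 and 5].

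**(P1)** *Two-constants theorem.* Let $E$ and $K$ be compact subsets of a bounded domain $D\subset\mathbb C^2$, with $E$ not pluripolar. There is $\theta\in(0,1]$ such that $\sup_K|F|\le(\sup_E|F|)^\theta$ for all holomorphic $F$ with $|F|\le1$ on $D$.

**(P2)** *Siciak's theorem.* Let $E$ be compact and pluripolar, let $\mathbb D$ be a closed bidisc, and let $A>0$. There is a polynomial $p$, of some degree $d\ge1$, with $\sup_{\mathbb D}|p|=1$ and $\sup_E|p|\le e^{-Ad}$.

### 3.1 An integral identity

Identify a source point $y$ with $y_1+\mathrm iy_2$, and fix $y_0\in B_{R_0}\setminus\overline{\Omega}_0$. The function $Y_0(k\sqrt\tau)-\pi^{-1}J_0(k\sqrt\tau)\log\tau$ is entire in $\tau$. Hence
$$\frac1{16}|H_0^{(1)}(k\sqrt\tau)|^2=A_2(\tau)\log^2\tau+A_1(\tau)\log\tau+A_0(\tau),\qquad\tau>0,$$
where the $A_j$ are entire and $A_2(0)=1/(16\pi^2)$.

On the convex domain
$$\mathcal D=\{(t,\rho)\in\mathbb C^2:\ \operatorname{Re}\rho-|\operatorname{Im}t|>\log R_0\}$$
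put $z=e^{\rho+\mathrm it}$ and $w=e^{\rho-\mathrm it}$, so that $|z|,|w|>R_0$. With principal logarithms, set
$$\begin{aligned}
\tau&=(z-y)(w-\bar y),&\Lambda&=2\rho+\log(1-y_0/z)+\log(1-\bar y_0/w),\\
\lambda_1&=\log(1-y/z)-\log(1-y_0/z),\qquad&\lambda_2&=\log(1-\bar y/w)-\log(1-\bar y_0/w).
\end{aligned}$$
For $\nu\in L^2(\Omega_0)$, define
$$F_\nu(t,\rho)=\sum_{j=0}^2\int_{\Omega_0}A_j(\tau)(\Lambda+\lambda_1+\lambda_2)^j\,\nu(y)\,dy. \tag{3.1}$$
This function is holomorphic in $\mathcal D$, is $2\pi$-periodic in $t$, and is bounded by $C\|\nu\|_{L^2}$ on each compact subset. For real $(t,\rho)$ and $x=e^\rho(\cos t,\sin t)$, we have $\tau=|x-y|^2$ and $\Lambda+\lambda_1+\lambda_2=\log\tau$. Thus $F_\nu(t,\rho)=\mathcal V\nu(x)$ at real points.

The next lemma uses a complex Volterra equation of the kind studied by Vekua [18].

**Lemma 3.1.** *There is a compact set $K\subset\mathcal D$ such that, for all $\nu\in L^2(\Omega_0)$ and $\xi\in\mathbb R^2$,*
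$$\Big|\int_{\Omega_0}e^{-\mathrm i\xi\cdot y}|y-y_0|^2\nu(y)\,dy\Big|\le Ce^{C|\xi|}\sup_K|F_\nu| .$$

*Proof.* Write $F_\nu=V_0+V_1\Lambda+V_2\Lambda^2$, where the $V_j$ depend only on $(z,w)$ and
$$V_0(z,w)=\sum_{j=0}^2\int_{\Omega_0}A_j(\tau)(\lambda_1+\lambda_2)^j\,\nu(y)\,dy .$$
Replacing $\rho$ by $\rho\pm2\pi\mathrm i$ fixes $(z,w)$ and changes $\Lambda$ by $\pm4\pi\mathrm i$. Quadratic interpolation in $\Lambda$ therefore gives
$$\sup_{|z|=|w|=2R_0}|V_0|\le C\sup_K|F_\nu|, \tag{3.2}$$
where $K=\{t\in[-\pi,\pi],\ \operatorname{Re}\rho=\log(2R_0),\ |\operatorname{Im}\rho|\le3\pi\}$.

Let $X$ be the space of continuous functions on $\{|z|,|w|\le2R_0\}$ that are holomorphic inside, with the supremum norm. For $v\in X$, expanding the logarithms gives
$$\frac1{2\pi\mathrm i}\oint_{|z|=2R_0}v\,\lambda_1\,dz=-\int_{y_0}^yv\,dz ,$$
and likewise for $\lambda_2$. In $V_0$, a term without $\lambda_1$ is entire in $z$, and a term without $\lambda_2$ is entire in $w$. So only $2A_2\lambda_1\lambda_2$ survives integration over the torus:
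$$\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint V_0\,v\,dz\,dw=2\int_{\Omega_0}(Tv)(y,\bar y)\,\nu(y)\,dy, \tag{3.3}$$
where
$$(Tv)(p,q)=\int_{y_0}^p\int_{\bar y_0}^qA_2\big((z-p)(w-q)\big)\,v(z,w)\,dw\,dz .$$

Differentiation gives $\partial_p\partial_qTv=A_2(0)v+Sv$, where $S$ has the same form as $T$ with $A_2(\tau)$ replaced by $A_2'(\tau)+\tau A_2''(\tau)$. Integrating along segments, we find inductively that
$$|S^nv(p,q)|\le\frac{C^n|p-y_0|^n|q-\bar y_0|^n}{n!^2}\,\|v\|_X .$$
Hence $A_2(0)+S$ is invertible on $X$.

Identify $\xi$ with $\xi_1+\mathrm i\xi_2$, and take
$$\Theta(p,q)=(p-y_0)(q-\bar y_0)\,e^{-\mathrm i(\bar\xi p+\xi q)/2},\qquad v=(A_2(0)+S)^{-1}\partial_p\partial_q\Theta .$$
Then $\|v\|_X\le Ce^{C|\xi|}$. The functions $Tv$ and $\Theta$ have the same mixed derivative, and both vanish on $p=y_0$ and on $q=\bar y_0$. So $Tv=\Theta$. Since $\Theta(y,\bar y)=|y-y_0|^2e^{-\mathrm i\xi\cdot y}$, the lemma follows from (3.2) and (3.3). ∎

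### 3.2 Stability estimate

**Theorem 3.2.** *If $\Gamma$ is not pluripolar, then $\mathcal V\mu|_\Gamma$ determines $\mu\in L^2(\Omega_0)$, and $\omega_{\mathcal V}(\epsilon)\le CL^{-s}$.*

*Proof.* The map $(t,\rho)\mapsto e^\rho(\cos t,\sin t)$ is locally biholomorphic. The preimage $E$ of $\Gamma$ in $[-\pi,\pi]\times\mathbb R$ is thus a compact non-pluripolar subset of $\mathcal D$.

Let $\nu=\mu_1-\mu_2$ satisfy $\sup_\Gamma|\mathcal V\nu|\le\epsilon$, and put $\tilde\nu=|y-y_0|^2\nu$. Apply (P1) in a domain $D\Subset\mathcal D$ containing $E\cup K$. With Lemma 3.1, this gives
$$|\widehat{\tilde\nu}(\xi)|\le Ce^{C|\xi|}\epsilon^\theta\|\nu\|_{L^2}^{1-\theta}.$$
Taking $\epsilon=0$ proves uniqueness.

If $\mu_1,\mu_2\in\mathcal S$, then $\|\tilde\nu\|_{H^s}\le C$. Since $y_0\notin\overline\Omega_0$, splitting the Plancherel integral at $|\xi|=N$ yields
$$\|\nu\|_{L^2}\le C\|\tilde\nu\|_{L^2}\le Ce^{CN}\epsilon^\theta+CN^{-s}.$$
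Choose $N=cL$ with $c$ small. ∎

## 4 Lower bounds

In this section we count the linear conditions that force the data below the noise level. Arguments of this type go back to Mandache [16]; see also [10]. The size of spaces of holomorphic functions restricted to Gevrey manifolds was studied by Eroshkin [7].

**Lemma 4.1.** *Suppose that $\sup_\Gamma|\mathcal C\nu|\le\epsilon\|\nu\|_{L^2}$ on a subspace of real $L^2(\Omega_0)$ of codimension at most $m$, where $m\ge1$. Then $\omega_{\mathcal C}(\epsilon)\ge cm^{-s/2}$, with $c=c(\Omega_0,s,M)$.*

*Proof.* Put $N=\lfloor\sqrt m\rfloor+1$. Divide a fixed square in $\Omega_0$ into $N^2$ equal cells, and place in each a rescaled copy of one nonnegative smooth bump function. On the span of these copies, $\|\cdot\|_{H^s}\le CN^s\|\cdot\|_{L^2}$. This follows by scaling for integer $s$, and by interpolation in general.

As $N^2>m$, the span contains a nonzero element $\nu$ of the given subspace. The bumps have disjoint supports, so the positive and negative parts $\nu_\pm$ also lie in the span. Normalize $\|\nu\|_{L^2}=cN^{-s}\le1$, with $c$ so small that $\nu_\pm\in\mathcal S$. The pair $\mu_1=\nu_+$, $\mu_2=\nu_-$ proves the claim. ∎

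We also use Mahler's inequality [15]: for a closed bidisc $\mathbb D$ and nonzero polynomials $p_1,p_2$ in two variables,
$$\sup_{\mathbb D}|p_1|\,\sup_{\mathbb D}|p_2|\le4^{\deg(p_1p_2)}\sup_{\mathbb D}|p_1p_2|. \tag{4.1}$$

**Theorem 4.2.**

*(i) For every $\Gamma$, $\omega_{\mathcal C}(\epsilon)\ge cL^{-s}$.*

*(ii) If $\Gamma$ is pluripolar, then $L^s\omega_{\mathcal C}(\epsilon)\to\infty$ as $\epsilon\to0$.*

*(iii) If $\Gamma$ is a closed curve with a $\mathcal G^\gamma$ parametrization, $\gamma\geq1$, then $\omega_{\mathcal C}(\epsilon)\ge cL^{-s\gamma/2}$.*

*Proof.* Let $\|\nu\|_{L^2}\le1$. The kernel in (1.1) is analytic for $x\ne y$. So there is $r>0$, independent of $\nu$, such that the entries of $\mathcal C\nu$ are holomorphic and uniformly bounded on each bidisc of radius $4r$ centered on $\Gamma$. Cover $\Gamma$ by finitely many closed bidiscs $\mathbb D$ of radius $r$ centered on $\Gamma$. For an entry $V$ of $\mathcal C\nu$, let $T_n$ be its Taylor polynomial of degree $n$ at the center of $\mathbb D$. Cauchy's estimates give
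$$\sup_{\mathbb D}|T_n|\le C,\qquad\sup_{\mathbb D}|V-T_n|\le C4^{-n}. \tag{4.2}$$

(i) Require all the $T_n$ to vanish. These are at most $Cn^2$ linear conditions on $\nu$. Take $n=\lceil L\rceil$ and apply Lemma 4.1.

(ii) Fix $A\ge6$. For each $\mathbb D$, take $p$ of degree $d$ from (P2), with $E=\Gamma$. For $n\ge Ad$, put $j=\lceil3n/(Ad)\rceil$, so that $jd\le4n/A$. Require each $T_n$ to be divisible by $p^j$. This imposes at most $(n+1)jd$ complex conditions on $T_n$. In total there are at most $Cn^2/A$ real conditions on $\nu$, with $C$ independent of $A$.

If $T_n=p^jp_2$, then (4.1) and (4.2) give $\sup_{\mathbb D}|p_2|\le C4^n$. Consequently
$$\sup_{\Gamma\cap\mathbb D}|V|\le C4^ne^{-3n}+C4^{-n}\le C4^{-n}.$$
With $n=\lceil L\rceil$, Lemma 4.1 gives $\liminf_{\epsilon\to0}L^s\omega_{\mathcal C}(\epsilon)\ge cA^{s/2}$. Since $A$ is arbitrary, (ii) follows.

(iii) Let $x(t)$ be the parametrization. Composition with an analytic function preserves Gevrey bounds, so the entries of $\mathcal C\nu(x(t))$ lie in $\mathcal G^\gamma$ with constants independent of $\nu$. Their $l$th Fourier coefficients, for $l\neq0$, are therefore bounded by
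$$\inf_jC^{j+1}j!^\gamma|l|^{-j}\le C\exp(-c|l|^{1/\gamma}).$$
Require the coefficients with $|l|\le CL^\gamma$ to vanish, for a large $C$, and apply Lemma 4.1. ∎

*Remark 4.1.* Fix $g$ and finitely many reference point sources off $\Gamma$. The phaseless statistics in [2] are then polynomials in $\mathcal C\mu(x)$ with bounded coefficients. So Theorem 4.2 also holds when the error is measured in those statistics.

## 5 Optimal measurement curves

In this section we show that the exponents in Theorem 4.2 are attained. For $\gamma<2$, Theorems 3.2 and 4.2(iii) imply that every $\mathcal G^\gamma$ curve is pluripolar, in agreement with the theorem of Coman, Levenberg and Poletsky [3]. Hence (P1) cannot be applied to such a curve. Bounds for polynomials from their values on special transcendental curves are known [4], but we need an estimate for all bounded holomorphic functions.

Our curve will be a graph $\eta=\phi(t)+\psi(t)$ in rescaled logarithmic polar coordinates. The function $\phi$ is a lacunary series. On average, its continuation takes each value about $q$ times at distance at least $1/q$ from its natural boundary. The function $\psi$ is constant on many intervals, so the curve contains pieces of $m$ translates of the graph of $\phi$. A complex line $\eta=\text{const}$ then meets the continued pieces about $mq$ times.

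### 5.1 A lacunary series

Fix $0<h\le1$ and put
$$\phi(t)=\sum_{j\ge1}j^{-2}e^{-2^jh}\cos(2^jt).$$
This function is holomorphic in the strip $\Sigma=\{|\operatorname{Im}t|<h\}$, and $|\phi|<2$ there. Let $\mathfrak g$ be the positive Green function of the annulus $\Sigma/2\pi\mathbb Z$. For $q=2^j\ge4/h$, let $n_q(\eta)$ be the number of zeros of $\phi-\eta$, with multiplicity, in
$$\Sigma_q=\{0\le\operatorname{Re}t<2\pi,\ |\operatorname{Im}t|\le h-2/q\}.$$

**Lemma 5.1.** *The function $n_q$ vanishes for $|\eta|\ge2$, and*
$$n_q(\eta)\le Cq,\qquad\int_{\mathbb C}n_q\,dA\ge\frac{cq}{\log^4q}.$$

*Proof.* The first claim follows from $|\phi|<2$. Let $|\eta|<2$, and fix real $t_1,t_2$ with $\phi(t_1)\ne\phi(t_2)$. One of them satisfies $|\phi(t_i)-\eta|\ge c$. The maximum principle gives
$$\sum_\zeta\mathfrak g(t_i,\zeta)\le\log\frac4{|\phi(t_i)-\eta|}\le C,$$
where $\zeta$ runs over the zeros in $\Sigma_q$. By Hopf's lemma, $\mathfrak g(t_i,\zeta)\ge c(h-|\operatorname{Im}\zeta|)\ge c/q$. Hence $n_q(\eta)\le Cq$.

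By the area formula, $\int n_q\,dA=\int_{\Sigma_q}|\phi'|^2dA$. On each line $\operatorname{Im}t=b$ with $h-3/q\le b\le h-2/q$, the Fourier coefficient of $\phi'$ of index $-q$ has modulus at least $\frac12e^{-3}j^{-2}q$. Apply Parseval's identity and integrate in $b$. ∎

### 5.2 Propagation of smallness

For $\gamma=1$, put $\psi=0$. For $1<\gamma\le2$, let $\psi$ be the function in Lemma A.2. In both cases set $\Phi=\phi+\psi\in\mathcal G^\gamma$.

**Theorem 5.2.** *Let $1\le\gamma\le2$. Let $F(t,\eta)$ be holomorphic near the set $\{|\operatorname{Im}t|\le2h,\ |\eta|\le9\}$, be $2\pi$-periodic in $t$, and satisfy $|F|\le1$ on this set. If $L\ge L_0(\gamma,h)$ and*
$$|F(t,\Phi(t))|\le e^{-L}\qquad(0\le t\le1),$$
*then*
$$|F(t,\eta)|\le\exp\Big(-\frac{L^{\gamma/2}}{\log^9L}\Big)\qquad(t\in\mathbb R,\ |\eta|\le1).$$

*Proof.* **Step 1: parameters.** If $\gamma=1$, take $m=1$, $I_1=[0,1]$ and $a_1=0$. If $\gamma>1$, choose $n$ with
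$$2^n\le L^{\gamma-1}\log^{-5}L<2^{n+1},$$
and take the $m=2^n-1$ intervals $I_i$ and values $a_i$ of Lemma A.2. In both cases $\psi=a_i\in[0,1]$ on $I_i$, and for large $L$,
$$m\le\frac L{\log^5L},\qquad|I_i|\ge\frac1L,\qquad\prod_{l\ne i}|a_i-a_l|\ge\exp\Big(-\frac{CL}{\log^2L}\Big). \tag{5.1}$$
For $\gamma>1$, the last bound uses $2^{n\beta}n^{2\beta+1}\le CL\log^{1-3\beta}L$, where $\beta=1/(\gamma-1)\ge1$.

Let $q$ be the power of two with $q\le(L/m)^{1/2}\log^{-2}L<2q$. Then $q\to\infty$ as $L\to\infty$, and
$$q\le L,\qquad\frac L{q\log L}\ge mq\log^3L,\qquad mq\ge\frac{cL^{\gamma/2}}{\log^{9/2}L}. \tag{5.2}$$

**Step 2: continuation from the intervals $I_i$.** The function $F_i(t)=F(t,\phi(t)+a_i)$ is periodic, holomorphic and bounded by one in $\Sigma$. On $I_i$ its modulus is at most $e^{-L}$. Consider the potential
$$U(t)=\frac1{|I_i|}\int_{I_i}\mathfrak g(t,\zeta)\,d\zeta .$$
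It is continuous, is harmonic off $I_i$, and vanishes on the boundary of the annulus. Also $U\le C\log L$ everywhere, and $U\ge c$ on $\mathbb R$. The maximum principle gives $\log|F_i|\le-LU/\max U$. Hence
$$|F_i(t)|\le\exp(-cL/\log L)\qquad(t\in\mathbb R). \tag{5.3}$$

**Step 3: interpolation.** Fix $|\eta|\le3$. Put $p(a)=\prod_i(a-a_i)$ and
$$\Pi(t)=\sum_{i=1}^mF_i(t)\prod_{l\ne i}\frac{\eta-\phi(t)-a_l}{a_i-a_l},\qquad t\in\Sigma .$$
This is the Lagrange interpolant of $a\mapsto F(t,\phi(t)+a)$ at the nodes $a_i$, evaluated at $a=\eta-\phi(t)$. Hermite's remainder formula reads
$$F(t,\eta)-\Pi(t)=\frac{p(\eta-\phi(t))}{2\pi\mathrm i}\oint_{|a|=7}\frac{F(t,\phi(t)+a)}{p(a)\,(a-\eta+\phi(t))}\,da. \tag{5.4}$$
Here $|\eta-\phi(t)|\le5$, and $|p(\eta-\phi(t))|\le6^m\le|p(a)|$. Therefore $|\Pi|\le5$ in $\Sigma$.

On $\mathbb R$, (5.1) and (5.3) give $|\Pi|\le\exp(-cL/\log L)$. By the three-lines theorem and (5.2),
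$$|\Pi(t)|\le5\exp\Big(-\frac{cL}{q\log L}\Big)\le5\exp(-c\,mq\log^3L)\qquad(|\operatorname{Im}t|\le h-1/q). \tag{5.5}$$

**Step 4: use of the zeros.** In $\Sigma_q$, the function $p(\eta-\phi(t))$ has
$$N(\eta)=\sum_in_q(\eta-a_i)\le Cmq$$
zeros $\zeta$, counted with multiplicity. The map $\kappa(t)=\tanh(\pi t/(8h))$ sends the wider strip $|\operatorname{Im}t|<2h$ conformally onto the unit disc. Form the Blaschke product
$$\mathcal B(t)=\prod_\zeta\frac{\kappa(t)-\kappa(\zeta)}{1-\overline{\kappa(\zeta)}\,\kappa(t)} .$$
For $t$ and $\zeta$ in the fixed rectangle $[-1,6\pi]+\mathrm i[-h,h]$, each factor has modulus between $c|t-\zeta|$ and $e^{-c}$. Thus $|\mathcal B|\le e^{-cN(\eta)}$ on $[4\pi,6\pi]$. Likewise $|\mathcal B|\ge(c/q)^{N(\eta)}$ on the boundary of
$$\Sigma'=[-1,2\pi+1]+\mathrm i[-h+1/q,\,h-1/q].$$

Let $\mathcal R$ be the sum of the principal parts of $F(\cdot,\eta)/\mathcal B$ at the points $\zeta$. By (5.4), the function $\Pi/\mathcal B$ has the same principal parts. Hence, for $t\notin\Sigma'$,
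$$\mathcal R(t)=\frac1{2\pi\mathrm i}\oint_{\partial\Sigma'}\frac{\Pi(t')}{\mathcal B(t')\,(t-t')}\,dt' .$$
If $\operatorname{dist}(t,\Sigma')\ge h$ and $L$ is large, then (5.5) gives
$$|\mathcal R(t)|\le C(Cq)^{Cmq}\exp(-c\,mq\log^3L)\le1 .$$
This applies on the lines $|\operatorname{Im}t|=2h$, where $|\mathcal B|=1$, and on $[4\pi,6\pi]$.

The function $F(\cdot,\eta)/\mathcal B-\mathcal R$ is bounded and holomorphic in the wider strip. Its modulus is at most $2$ on the boundary, hence everywhere. So $|F(t,\eta)|\le3|\mathcal B(t)|$ on $[4\pi,6\pi]$. By periodicity,
$$|F(t,\eta)|\le3e^{-cN(\eta)}\qquad(t\in\mathbb R,\ |\eta|\le3). \tag{5.6}$$

**Step 5: averaging.** Let $t$ be real and $|\eta_0|\le1$. The function $\log|F(t,\cdot)|$ is subharmonic and nonpositive on the disc $|\eta-\eta_0|\le4$. This disc contains $\{|\eta|\le3\}$, outside which $N(\eta)=0$. By (5.6), Lemma 5.1 and (5.2),
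$$\log|F(t,\eta_0)|\le\frac1{16\pi}\int_{|\eta|\le3}\log|F(t,\eta)|\,dA\le C-\frac{c\,mq}{\log^4q}\le C-\frac{cL^{\gamma/2}}{\log^{17/2}L}.$$
This proves the theorem for large $L$. ∎

### 5.3 Stability on the perturbed circle

**Theorem 5.3.** *Let $\gamma\ge1$ and $R>R_0$. There is a real $\Phi\in\mathcal G^\gamma$, depending only on $\gamma$ and $R/R_0$, with the following property. For each sufficiently small $\delta>0$, the curve*
$$\Gamma=\{R\,e^{\delta\Phi(t)}(\cos t,\sin t):t\in\mathbb R\}$$
*is strictly convex, and $\mathcal V\mu|_\Gamma$ determines $\mu\in L^2(\Omega_0)$. Moreover, for small $\epsilon$,*
$$\begin{aligned}
cL^{-s\gamma/2}&\le\omega_{\mathcal C}(\epsilon)\le\omega_{\mathcal V}(\epsilon)\le CL^{-s\gamma/2}(\log L)^{9s}&&\text{if }1\le\gamma\le2,\\
cL^{-s}&\le\omega_{\mathcal C}(\epsilon)\le\omega_{\mathcal V}(\epsilon)\le CL^{-s}&&\text{if }\gamma>2.
\end{aligned}$$

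*Proof.* For any smooth periodic $\Phi$ and small $\delta$, the curve has positive curvature and lies in $\{|x|>R_0\}$. The lower bounds are contained in Theorem 4.2.

**Case 1: $1\le\gamma\le2$.** Take $h=\min\{1,\frac14\log(R/R_0)\}$, the function $\Phi$ of Section 5.2, and $\delta\le h/9$. For $|\operatorname{Im}t|\le2h$ and $|\eta|\le9$, the points $(t,\log R+\delta\eta)$ form a compact subset of $\mathcal D$ modulo periodicity.

Let $\nu=\mu_1-\mu_2$ with $\|\nu\|_{L^2}\le2M$ and $\sup_\Gamma|\mathcal V\nu|\le\epsilon$. With $F_\nu$ from (3.1) and a suitable constant $C\ge1$, the function $C^{-1}F_\nu(t,\log R+\delta\eta)$ satisfies the hypotheses of Theorem 5.2. Therefore
$$|\mathcal V\nu(x)|\le C\exp(-L^{\gamma/2}/\log^9L)\qquad\text{for }R\,e^{-\delta}\le|x|\le R\,e^{\delta}.$$
This annulus is not pluripolar, so Theorem 3.2 gives the upper bound. If $\mathcal V\nu=0$ on $\Gamma$, normalize $\nu$ and let $L\to\infty$. Then $\mathcal V\nu=0$ on the annulus, and $\nu=0$.

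**Case 2: $\gamma>2$.** Let $\Phi=\psi$ and $Y$ be as in Lemma A.3. By Theorem 3.2, it suffices to show that $\Gamma$ is not pluripolar. Suppose that a plurisubharmonic function $U$ equals $-\infty$ on $\Gamma$, and put
$$\widetilde U(t,\eta)=U(R\,e^{\delta\eta}\cos t,\ R\,e^{\delta\eta}\sin t).$$
For $\eta\in Y$, the subharmonic function $\widetilde U(\cdot,\eta)$ equals $-\infty$ on the non-polar set $\psi^{-1}(\eta)$, and hence on $\mathbb C$. As $Y$ is non-polar, the same argument in $\eta$ gives $\widetilde U\equiv-\infty$. So $U=-\infty$ on an open subset of $\mathbb C^2$, and thus everywhere. ∎

*Remark 5.1.* The profile $\Phi$ is independent of the wavenumber. For $\gamma=1$ it is the explicit series $\phi$. The upper bounds cannot be uniform as $\delta\to0$, since the limiting circle falls under Theorem 2.1.

## 6 Conclusion

For one-point statistics at finitely many wavenumbers, the recovery of the source variance depends on the measurement curve. On a circle, or on any algebraic curve, no phase retrieval method can give uniqueness. A suitable small perturbation of the circle makes one scalar statistic at one wavenumber sufficient. The optimal logarithmic exponent is $s/2$ for analytic curves and $s\gamma/2$ for Gevrey curves with $\gamma\le2$. No compact exterior set gives a better rate than $|\log\epsilon|^{-s}$, and exactly the non-pluripolar sets give this rate. We have not determined whether some power of $\log L$ is necessary in Theorem 5.3.

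## 7 Appendix

Let $\gamma>1$ and $\beta=1/(\gamma-1)$.

**Lemma A.1.** *There is $C_\beta>0$ with the following property. Let $J$ range over a family of disjoint open subintervals of $(0,1)$, and let the real numbers $d_J$ satisfy $|d_J|\le\exp(-C_\beta|J|^{-\beta})$. Then there is a real $\psi\in\mathcal G^\gamma$ such that $\psi(0)=0$, $\int_J\psi'=d_J$ for every $J$, $|\psi'|\le1$ on $[0,1]$, and $\psi'=0$ on $[0,1]\setminus\bigcup J$.*

*Proof.* Put $\chi(t)=\exp(-t^{-\beta})$ for $t>0$, and $\chi(t)=0$ otherwise. Cauchy's estimate on a circle of radius $\theta t$, with $\theta$ small, gives
$$|\chi^{(j)}(t)|\le j!\,(\theta t)^{-j}e^{-t^{-\beta}/2}\le C^{j+1}j!^\gamma .$$
For $J=(t_0,t_1)$, let $\chi_J(t)=\chi(t-t_0)\chi(t_1-t)$. These functions satisfy Gevrey bounds uniformly in $J$, and $0\le\chi_J\le1$. Integrating over the middle third of $J$ gives $\int\chi_J\ge\exp(-C_\beta|J|^{-\beta})$ for a suitable $C_\beta$.

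On $[0,2\pi]$, set
$$\psi'=\sum_J\frac{d_J}{\int\chi_J}\,\chi_J+\lambda\chi_{(2,3)},$$
where $\lambda$ makes the total integral zero. The coefficients in the sum have modulus at most one. Every differentiated series converges uniformly, because $|\chi_J^{(j)}|\le|J|\sup|\chi_J^{(j+1)}|$. Since the intervals are disjoint, the sum inherits the Gevrey bounds. ∎

**Lemma A.2.** *Let $1<\gamma\le2$. There is a real $\psi\in\mathcal G^\gamma$ with the following property. For every $n\geq1$ there are $2^n-1$ intervals $I_i\subset[0,1]$, of length at least $2^{-n}n^{-2}/3$, on which $\psi$ takes constant values $a_i\in[0,1]$ satisfying*
$$\prod_{l\ne i}|a_i-a_l|\ge\exp(-C2^{n\beta}n^{2\beta+1}).$$

*Proof.* Put $\ell_n=2^{-n}n^{-2}/3$ and $d_n=\exp(-C_\beta\ell_n^{-\beta})$. Start with $[0,1]$. At generation $n$, remove a centered open interval of length $3\ell_n$ from each of the $2^{n-1}$ remaining intervals. This is possible because the total length removed is $\pi^2/12<1$.

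By Lemma A.1, let $\psi$ increase by $d_n$ on each outer third of every interval removed at generation $n$. Then $\psi$ is constant on each middle third, with value in $[0,1]$.

Number the middle thirds of generations at most $n$ from left to right as $I_1,\dots,I_{2^n-1}$. If $2^v$ divides $i$, then $I_i$ has generation at most $n-v$. Given $i<l$, choose $v$ with $2^v\le l-i<2^{v+1}$. Some index in $[i,l-1]$ is divisible by $2^v$, and the increase immediately to the right of that interval occurs between $I_i$ and $I_l$. Hence
$$a_l-a_i\ge d_{n-v}\ge\exp\big(-C2^{n\beta}n^{2\beta}(l-i)^{-\beta}\big).$$
Multiply these bounds and use $\sum_{j<2^n}j^{-\beta}\le Cn$, which holds since $\beta\ge1$. ∎

Smooth non-pluripolar curves in $\mathbb C^2$ were first constructed by Diederich and Fornæss [6]. The last lemma is an auxiliary construction that provides one in the real plane, in the form needed above.

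**Lemma A.3.** *Let $\gamma>2$. There are a real $\psi\in\mathcal G^\gamma$ and a non-polar set $Y\subset\mathbb R$ such that $\psi^{-1}(a)$ is non-polar for every $a\in Y$.*

*Proof.* Since $\beta<1$, we can fix an integer $b\ge2$ with $(4b+1)^\beta<b$. Divide $[0,1]$ into $4b+1$ equal intervals. Keep the $2b$ even-numbered closed ones, label them $0,0,1,1,\dots,b-1,b-1$, and repeat inside each. Put
$$\ell_n=(4b+1)^{-n},\qquad d_n=(2b)^{-n}\exp(-C_\beta\ell_n^{-\beta}).$$

To an interval discarded at generation $n$, assign the increment $d_n(j_+-j_-)$. Here $j_+$ and $j_-$ are the labels of its right and left neighbors in the same parent, and a missing neighbor has label $0$. Lemma A.1 gives $\psi$ with $\psi(t)=\sum_nj_n(t)d_n$ on the limiting Cantor set, where $j_n(t)$ is the $n$th label of $t$. Let $Y$ be the set of these sums.

A compact set is non-polar if it carries a probability measure of finite logarithmic energy. Since $d_{n+1}\le d_n/(2b)$, label sequences that first differ at place $n$ give sums at least $d_n/2$ apart. Independent uniform labels thus define a measure on $Y$ with energy at most
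$$\sum_nb^{1-n}\log(2/d_n)<\infty .$$

For a fixed label sequence there are two choices of interval at each generation $n$, at distance at least $\ell_n$. Independent uniform choices define a measure on the corresponding level set with energy at most $\sum_n2^{-n}\log(1/\ell_n)<\infty$. ∎
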